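# On the Drift Caused by Term Weight Corrections in Latent Semantic Indexing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many term weight corrections the SVD-updating method of Simon and Zha can absorb. Suppose that $\kappa=\sigma_k(A)/\|A-A_k\|_F\ge2$ and that every weight stays within relative distance $\varepsilon\le1/2$ of its original value. For $s=\varepsilon^2T\le10^{-4}\kappa^{4/3}$, the worst-case Frobenius error after $T$ corrections is $(1+s^{1/2}+s^{3/2}/\kappa)\|A-A_k\|_F$, up to absolute constant factors. For large $\kappa$, the least number of corrections that can cause an error of size $\sigma_k(A)$ is of order $\kappa^{4/3}/\varepsilon^2$. The extremal examples have exact low-rank-plus-shift structure and end with the original weights. We also bound from below, for every matrix, the eventual drift caused by repeatedly changing and restoring the weight of one term whose row in $A_k$ is nonzero.

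## 1. Introduction

Latent semantic indexing (LSI) answers queries using a reduced-dimension representation (RDR) of a term-document matrix $A\in\mathbb R^{m\times n}$. The RDR is the truncated singular value decomposition $A_k=\mathrm{best}_k(A)=P_k\Sigma_kQ_k^T$. Since recomputing it is expensive, it is updated when documents are added, when terms are added, and when term weights are corrected [1]. Simon and Zha [8] gave algorithms for all three problems. Each applies the change to $A_k$ in place of $A$ and computes the best rank-$k$ approximation of the result. Faster versions appear in [3, 10].

The use of $A_k$ is justified in [8, Theorem 3.5] for new documents. If the Gram matrix of the enlarged collection has *low-rank-plus-shift structure*, meaning that it is a positive semidefinite matrix of rank $k$ plus a positive multiple of the identity, then the updated RDR is exact. Zha and Zhang [11] treat approximate structure. These results do not cover weight corrections. Such corrections can recur indefinitely in a matrix of fixed size, and they can cancel one another.

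The closest error analyses we know concern general increments. Koch and Lubich [6] study the continuous analogue of updating, called dynamical low-rank approximation, and [4, 5] study its discretizations. Their bounds accumulate at least linearly in time and need either a short time interval or increments that are nearly tangent to the rank-$k$ matrices. Staykov [9] bounds the error a posteriori by the initial error plus the norms of the discarded parts. We know of no earlier matching upper and lower bounds for a sequence of weight corrections.

In this paper we find how far the justification in [8] extends to its third problem. Exactness fails, and a sharp growth law takes its place. Let the weights vary by a relative amount at most $\varepsilon\le1/2$, and let $\kappa=\sigma_k(A)/\|A-A_k\|_F$ be large. From $T\approx\varepsilon^{-2}$ corrections on, the worst-case error grows like $T^{1/2}$. From $T\approx\kappa\varepsilon^{-2}$ on, it grows like $T^{3/2}$. It reaches $\sigma_k(A)$ at $T\approx\kappa^{4/3}\varepsilon^{-2}$. On that time scale, small periodic changes of two weights can turn the RDR of a positive $2\times2$ matrix into nearly its negative.

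Section 2 states the problem and records the basic identities. Section 3 proves the upper bound. Section 4 gives matching examples, followed by a lower bound that needs no gap assumption. Section 5 discusses the scope of the results.

## 2. Repeated Weight Corrections

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $M^+$ for the pseudoinverse. Let $1\le k<\mathrm{rank}(A)$ and put
$$\tau=\|A-A_k\|,\qquad \kappa=\sigma_k(A)/\tau .$$
A term weight multiplies a row of $A$. After $t$ corrections the true matrix is therefore $D_tA$, with $D_t=I+\Delta_t$ diagonal and $D_0=I$. We call $(D_t)$ an *$\varepsilon$-sequence* if $\|\Delta_t\|_2\le\varepsilon$ for all $t$, where $0<\varepsilon\le1/2$. The optimal rank-$k$ error of $D_tA$ then lies between $(1-\varepsilon)\tau$ and $(1+\varepsilon)\tau$.

The algorithm of [8] adds the difference between the new and old weighted rows to the RDR and truncates:
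$$B_0=A_k,\qquad B_t=\mathrm{best}_k\big(B_{t-1}+(D_t-D_{t-1})A\big).\tag{2.1}$$
Ties may be broken arbitrarily, and arithmetic is exact.

This recurrence commutes with scaling and with orthogonal transformations from the right. We may thus normalize so that
$$A=[L,E],\quad A_k=[L,0],\quad \sigma_k(L)=1,\quad \|E\|=\delta:=1/\kappa,\tag{2.2}$$
where $L$ has $k$ columns. Define $X_t,H_t,F_t,G_t$ by
$$B_t=[X_t,H_t]=[D_tL+F_t,\ \Delta_tE+G_t],$$
and put $f_t=F_t-F_{t-1}$ and $g_t=G_t-G_{t-1}$. Then $F_0=0$, $G_0=0$, and
$$D_tA-B_t=[-F_t,\ E-G_t].\tag{2.3}$$
The part discarded at step $t$ is
$$R_t=B_{t-1}+(D_t-D_{t-1})A-B_t=-[f_t,g_t].$$

**Lemma 2.1.** *For $t\ge1$ we have $X_t^Tg_t=0$ and $H_t^Tg_t=0$. If $X_t$ has rank $k$, then $H_t=X_tK_t$ for a unique $K_t$, and*
$$f_t=-g_tK_t^T\quad(t\ge1),\qquad \|R_{t+1}\|\le\|(D_{t+1}-D_t)(E-LK_t)\|\quad(t\ge0).$$

*Proof.* A truncated SVD satisfies $B_t^TR_t=0$ and $R_tB_t^T=0$. The first relation gives the first assertion. The matrix $K_t$ exists because $\mathrm{rank}(B_t)\le k$, and the second relation becomes $(f_t+g_tK_t^T)X_t^T=0$. For the inequality, compare $B_{t+1}$ with $\big(X_t+(D_{t+1}-D_t)L\big)[I,K_t]$, which has rank at most $k$. ∎

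## 3. Justification for a Limited Number of Corrections

Fix an $\varepsilon$-sequence and an integer $T\ge1$, and put
$$s=\varepsilon^2T,\qquad\eta=\delta\sqrt s .$$
We first bound $G_t$. This requires no restriction on $\kappa$ or $T$.

**Lemma 3.1.** *For $t\le T$ we have $\|G_t\|\le\eta$ and $\|H_t\|\le2\eta$. Moreover $\varepsilon\sum_{t\le T}\|g_t\|\le2\delta s$.*

*Proof.* Since $\langle H_t,g_t\rangle=0$, we have $\langle G_t,g_t\rangle=-\langle\Delta_tE,g_t\rangle$. Hence
$$\|G_t\|^2-\|G_{t-1}\|^2=2\langle G_t,g_t\rangle-\|g_t\|^2\le2\varepsilon\delta\|g_t\|-\|g_t\|^2\le\varepsilon^2\delta^2 .$$
This proves the first bound, and the second follows from $\varepsilon\delta\le\eta$. Summation also gives $\sum\|g_t\|^2\le2\varepsilon\delta\sum\|g_t\|$. By the Cauchy–Schwarz inequality, $\sum\|g_t\|\le2\varepsilon\delta T$. ∎

**Theorem 3.2.** *Let $\kappa\ge1$ and $s=\varepsilon^2T\le10^{-4}\kappa^{4/3}$. Then every $\varepsilon$-sequence satisfies*
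$$\|D_TA-B_T\|\le\Big(1+2s^{1/2}+26\,\frac{s^{3/2}}{\kappa}\Big)\tau .$$

*Proof.* It remains to bound $F_t=-\sum_{i\le t} g_iK_i^T$. A termwise estimate would lose a factor $1/\varepsilon$. We therefore replace $K_i$ by a nearby matrix $J_i$ that varies slowly, and sum by parts.

The hypotheses give $\delta\le1$, $\eta\le10^{-2}$ and $\delta^2s^{3/2}\le10^{-6}$. Call an index $t\le T$ *good* if $\|F_t\|\le1/4$. For such an index, put $M_t=L+F_t$. Every vector $x$ satisfies
$$\|X_tx\|\ge\tfrac14\|Lx\|,\qquad\|M_tx\|\ge\tfrac34\|Lx\|,\qquad\|Lx\|\ge\|x\| .$$
Thus $K_t$ is defined, and
$$\|K_t\|\le\|LK_t\|\le8\eta,\qquad \|M_t^+\|_2\le\tfrac43,\qquad\|LM_t^+\|_2\le\tfrac43 .$$
Write $G_t=M_tJ_t+S_t$, where $J_t=M_t^+G_t$ and $M_t^TS_t=0$. We also have $G_t=M_tK_t+\Delta_t(LK_t-E)$. With $\nu=\varepsilon(8\eta+\delta)$, comparison of these two expressions gives
$$\|J_t\|\le\tfrac43\eta,\qquad\|J_t-K_t\|\le\tfrac43\nu,\qquad\|S_t\|\le\nu.\tag{3.1}$$

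Suppose that $t-1$ and $t$ are good. Multiply the identity
$$g_t=M_t(J_t-J_{t-1})+f_tJ_{t-1}+S_t-S_{t-1}$$
by $M_t^+$. Using $f_t=-g_tK_t^T$ and $M_t^TS_{t-1}=f_t^TS_{t-1}$, we obtain
$$J_t-J_{t-1}=M_t^+g_t\,(I+K_t^TJ_{t-1})+(M_t^TM_t)^{-1}f_t^TS_{t-1}.$$
Since $X_t=M_t+\Delta_tL$ and $X_t^Tg_t=0$,
$$M_t^+g_t=-M_t^+(LM_t^+)^T\Delta_tg_t .$$
It follows that
$$\|J_t-J_{t-1}\|\le\tfrac{16}9\,\varepsilon\|g_t\|\Big(1+\tfrac{32}3\eta^2+8\eta(8\eta+\delta)\Big)\le2\varepsilon\|g_t\|.\tag{3.2}$$

Now suppose that $0,\dots,t$ are all good. Summation by parts gives
$$F_t=-G_tJ_t^T+\sum_{i=1}^tG_{i-1}(J_i-J_{i-1})^T+\sum_{i=1}^tg_i(J_i-K_i)^T .$$
By (3.1), (3.2) and Lemma 3.1,
$$\|F_t\|\le\tfrac43\eta^2+2\delta s\Big(2\eta+\tfrac43(8\eta+\delta)\Big)\le4\eta^2+26\,\delta^2s^{3/2}<10^{-3}.\tag{3.3}$$
If $t<T$, Lemma 2.1 gives $\|f_{t+1}\|\le\|R_{t+1}\|\le2\nu\le10\eta\le1/10$, so $t+1$ is good. The index $0$ is good, and by induction (3.3) holds for $t=T$. The theorem follows from (2.3), Lemma 3.1 and $4\eta^2\le\eta$. ∎

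The bound does not depend on $k$, on the dimensions, or on $\sigma_1(A)/\sigma_k(A)$.

## 4. Examples

**Example 1.** We show that Theorem 3.2 can be improved only in its constants. Take $k=1$, $0<\delta<1$, and
$$A=\frac1{\sqrt2}\begin{bmatrix}1&\delta\\1&-\delta\end{bmatrix},\qquad D_t=I+\sqrt2\,\mathrm{diag}(z_t),\quad z_t\in\mathbb R^2.\tag{4.1}$$
This is the normal form (2.2) of the positive matrix $\frac12\begin{bmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{bmatrix}$. With $\zeta_t=z_t-z_{t-1}$ and $\Lambda=\mathrm{diag}(1,-1)$, the correction at step $t$ is $[\zeta_t,\ \delta\Lambda\zeta_t]$.

In an *$(h,N)$-cycle*, $z_t$ goes round the square
$$(0,0)\to(h,0)\to(h,h)\to(0,h)\to(0,0)$$
in $N$ equal steps per side. Each step changes one weight, and the cycle restores both. For fixed unit vectors $x,y$, direct summation over a cycle gives
$$\sum_t(x^Tz_t)(y^T\zeta_t)=h^2\det[x,y]+O(h^2/N),\tag{4.2}$$
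and the same holds with $z_{t-1}$ in place of $z_t$.

That a closed input can cause a displacement proportional to its enclosed area is a familiar idea from geometric control [2]. Here it acts twice. The cycles first build up a second column in $B_t$, and that column then makes the first column rotate. We write $u(\theta)=(\cos\theta,\sin\theta)^T$.

**Lemma 4.1.** *Let an $(h,N)$-cycle start from the RDR $u(\theta)[\rho,b]$, where $1/2\le\rho\le2$. Put*
$$\lambda=|b|+\delta,\qquad\omega=h+\lambda+1/N,\qquad d=\delta+\lambda\omega .$$
*If $h$ and $\lambda$ are below a suitable absolute constant, the cycle ends at $u(\theta')[\rho',b']$, where*
$$b'-b=\frac{\delta h^2\sin2\theta}{\rho}+O\Big(\delta h^2\omega+\frac{\lambda h^2}N\Big),$$
$$\theta'-\theta=\frac{b^2h^2}{\rho^4}+O(\lambda dh^2),\qquad\rho'-\rho=O(\lambda dh^2).$$
*The implied constants are absolute. Every matrix truncated during the cycle has spectral norm less than $3$.*

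*Proof.* Number the states in the cycle $0,\dots,4N$, and put $\ell=h/N$. Write $X_t=\rho_tu_t$ with $\rho_t=\|X_t\|$ and $u_t=u(\theta_t)$, choosing $\theta_t$ nearest to $\theta_{t-1}$. Define
$$v_t=u(\theta_t+\pi/2),\quad\varphi_t=\theta_t-\theta_{t-1},\quad b_t=u_t^TG_t,\quad y_t=v_t^T\Lambda z_t .$$
As long as $X_t\ne0$, we have $G_t=K_tX_t-\delta\Lambda z_t$. Therefore
$$G_t=b_tu_t-\delta y_tv_t,\qquad\rho_tK_t=b_t+\delta u_t^T\Lambda z_t.\tag{4.3}$$
Lemma 2.1 gives $u_t^Tg_t=0$. Taking the components of $g_t$ along $u_t$ and $v_t$, we find
$$b_t=b_{t-1}\cos\varphi_t-\delta y_{t-1}\sin\varphi_t,\tag{4.4}$$
$$g_t=\big(b_{t-1}\sin\varphi_t-\delta(y_t-y_{t-1}\cos\varphi_t)\big)v_t.\tag{4.5}$$

We claim that $\rho_t\ge1/4$ and $|b_t|\le2\lambda$ throughout. Assume this for all indices $i<t$. Then $K_i=O(\lambda)$ by (4.3), and $R_{i+1}=O(\lambda\ell)$ by Lemma 2.1. Hence
$$X_{i+1}-X_i=\zeta_{i+1}+O(\lambda\ell),\qquad X_t=X_0+z_t+O(\lambda h).\tag{4.6}$$
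Thus $\rho_t\ge1/4$, and $\varphi_i=O(\ell)$ for $i\le t$. Since $y_i=O(h)$, (4.4) gives $|b_t|\le|b|+O(\delta h^2)\le2\lambda$. This proves the claim. It also shows that the matrices being truncated have norm at most $\rho+O(h+\lambda)<3$.

Put $u=u_0$ and $v=v_0$. From (4.6) we get $v_t=v+O(h)$ and
$$\rho_t=\rho+u^Tz_t+O(\omega h),\qquad\sin\varphi_t=\frac{v^T\zeta_t}\rho+O(\omega\ell),\qquad y_t=v^T\Lambda z_t+O(h^2).$$
Sum (4.4) over the cycle. The cosine factors contribute $O(\lambda h^2/N)$. By (4.2) and $\det[\Lambda v,v]=-\sin2\theta$, we obtain the stated formula for $b'-b$. The partial sums show that $b_t-b=O(dh^2)$ for every $t$.

Substituting in (4.3) and (4.5), and using $y_t-y_{t-1}\cos\varphi_t=O(\ell)$, we have
$$K_t=\frac b\rho-\frac b{\rho^2}\,u^Tz_t+O(dh),\qquad g_t=\frac b\rho\,(v^T\zeta_t)\,v+O(d\ell).$$
Let $w=X_{4N}-X_0$. The corrections sum to zero, so $w=\sum f_t=-\sum K_tg_t$. Using (4.2), $\det[u,v]=1$ and $d=O(\lambda)$, we get
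$$w=-\frac b\rho\,(G_{4N}-G_0)+\frac{b^2h^2}{\rho^3}\,v+O(\lambda dh^2).$$
Here $G_{4N}-G_0=b'u(\theta')-bu=O(dh^2+\lambda\|w\|)$. For small $\lambda$ it follows first that $w=O(\lambda^2h^2)$. Since $d\ge\lambda^2$, it then follows that
$$w=\frac{b^2h^2}{\rho^3}\,v+O(\lambda dh^2).$$
Passing to polar coordinates gives the remaining two formulas. ∎

To describe many cycles, let $\beta_p,\chi_p$, for $p>0$, solve
$$\beta'=\cos(2p\chi),\qquad\chi'=\beta^2,\qquad\beta(0)=\chi(0)=0.\tag{4.7}$$
The solution exists for all $x\ge0$, with $|\beta_p(x)|\le x$ and $0\le\chi_p(x)\le x^3/3$.

**Lemma 4.2.** *For every $\bar p\ge1$ and $\xi>0$ there is $a\in(0,1/2]$ with the following property. Starting from $A_1$, perform $q$ consecutive $(h,N)$-cycles. Put $\mu=qh^2$ and $p=\delta^2\mu^3$, and suppose that*
$$h\le a,\qquad\mu\ge1/a,\qquad N\ge\mu/a,\qquad p\le\bar p .$$
*Then Lemma 4.1 applies to every cycle, and the final RDR is*
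$$u(\pi/4+p\hat\chi)\,[\,1+p\hat r,\ \delta\mu\hat\beta\,],$$
*where $|\hat\beta-\beta_p(1)|$, $|\hat\chi-\chi_p(1)|$ and $|\hat r|$ are at most $\xi$.*

*Proof.* At the start of each cycle write $b=\delta\mu\beta$, $\theta=\pi/4+p\chi$ and $\rho=1+pr$. Initially $(\beta,\chi,r)=0$. In this proof, implied constants depend only on $\bar p$.

Consider the region $|\beta|\le2$, $|r|\le1/(2\bar p)$. There $1/2\le\rho\le3/2$ and
$$\lambda\le3\delta\mu=3\sqrt{p/\mu}=O(\sqrt a).$$
So Lemma 4.1 applies for small $a$, with $\omega=O(\sqrt a)$. It shows that one cycle changes $(\beta,\chi,r)$ by
$$\frac1q\left[\Big(\frac{\cos2p\chi}{1+pr},\ \frac{\beta^2}{(1+pr)^4},\ 0\Big)+O\Big(\omega+\frac\mu N+\frac1\mu\Big)\right].$$
This is an Euler step of length $1/q\le a$, with the vector field perturbed by $O(\sqrt a)$. On the region, the field is bounded and Lipschitz, uniformly for $p\le\bar p$. Its exact solution $(\beta_p,\chi_p,0)$ on $[0,1]$ stays at distance at least $1/(2\bar p)$ from the boundary. By the discrete Gronwall inequality, the iterates are within $O(\sqrt a)$ of that solution, up to and including any first exit from the region. For small $a$ there is therefore no exit, and the final error is at most $\xi$. ∎

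We use Lemma 4.2 with the following choices. Given $\varepsilon$ and a target $\mu_0\ge2/a$, take
$$h=a\varepsilon,\qquad q=\lfloor\mu_0/h^2\rfloor,\qquad N=\lceil\mu/a\rceil.\tag{4.8}$$
This gives an $\varepsilon$-sequence with $\mu_0/2\le\mu_0-1\le\mu\le\mu_0$. The number of corrections is
$$4qN\le\frac{8\mu_0^2}{a^3\varepsilon^2}.\tag{4.9}$$

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $\kappa\ge2$, $0<\varepsilon\le1/2$ and $s=\varepsilon^2T\le\kappa^{4/3}$. Then there are a nonnegative matrix $A$ of order $k+1$ with this value of $\kappa$, and an $\varepsilon$-sequence with $D_T=I$, such that*
$$\|A-B_T\|\ge c\Big(1+s^{1/2}+\frac{s^{3/2}}\kappa\Big)\tau .$$
*Each correction changes at most one weight, and every $D_tA$ has a Gram matrix with exact low-rank-plus-shift structure.*

*Proof.* First let $k=1$, and use (4.1) with $\delta=1/\kappa$. Take $a$ from Lemma 4.2 with $\bar p=1$ and $\xi=1/16$, and put $\mu_0=(a^3s/8)^{1/2}$.

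If $\mu_0<2/a$, then $s$ is bounded by an absolute constant, and constant weights suffice. Otherwise use (4.8). By (4.9) this takes at most $T$ steps, after which we keep the weights fixed. Also $p\le\delta^2s^{3/2}\le1$.

On $[0,1]$ we have $\cos(2p\chi_p)\ge\cos(2/3)\ge3/4$. Hence $\beta_p(1)\ge3/4$ and $3/16\le\chi_p(1)\le1/3$. Therefore $\hat\beta\ge1/2$ and $1/8\le\hat\chi\le1/2$. The first column of $A-B_T$ has norm at least
$$\sin(p\hat\chi)\ge\delta^2\mu^3/9,$$
and the second has norm at least $\delta(\mu/2-1)$. In addition, $\|A-B_T\|\ge\delta$. Since $\mu\ge\mu_0/2$ and $\mu_0$ is a fixed multiple of $\sqrt s$, these three bounds prove the inequality.

For general $k$, use the direct sum of $3I_{k-1}$ and the positive form of (4.1), and leave the first $k-1$ weights unchanged. By the last assertion of Lemma 4.1, every truncation retains $3I_{k-1}$ and acts on the other block as before.

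Finally,
$$\sigma_k(D_tA)\ge1>\tfrac32\delta\ge\sigma_{k+1}(D_tA)>0 .$$
As $D_tA$ has $k+1$ columns, its Gram matrix minus $\sigma_{k+1}^2(D_tA)I$ is positive semidefinite of rank $k$. ∎

Increasing the number of corrections by a constant factor makes the RDR rotate through any prescribed angle.

**Theorem 4.4.** *For every $\alpha>0$ and $\xi\in(0,1)$ there are $C$ and $\kappa_0$ with the following property. Let $A$ be the matrix (4.1) with $\kappa=1/\delta\ge\kappa_0$, and let $0<\varepsilon\le1/2$. Then some $\varepsilon$-sequence consisting of identical cycles, with $T\le C\kappa^{4/3}/\varepsilon^2$, gives*
$$\left\|B_T-\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{bmatrix}A_1\right\|\le\xi .$$
*In particular, $\alpha=\pi$ gives $\|B_T+A_1\|\le\xi$.*

*Proof.* Rescaling (4.7) shows that $p\chi_p(1)=\chi_1(p^{1/3})$. The function $\chi_1$ is nondecreasing, and differentiation shows that
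$$2\beta_1^3=3\sin2\chi_1 .$$
Suppose $\chi_1$ had a finite limit. Then $\beta_1$ would have a limit, necessarily zero because $\beta_1^2$ would be integrable. Thus $\sin2\chi_1\to0$, and $\beta_1'=\cos2\chi_1$ would tend to $1$ or $-1$, a contradiction. Hence $\chi_1(p_*^{1/3})=\alpha$ for some $p_*>0$.

Apply Lemma 4.2 with $\bar p=\max(1,p_*)$ and tolerance $\xi/(4\bar p)$. Use (4.8) with $\mu_0=(p_*\kappa^2)^{1/3}$, which exceeds $2/a$ for large $\kappa$. Then $p\le p_*$. As $\kappa\to\infty$, we have $p\to p_*$ and $\delta\mu\to0$, uniformly in $\varepsilon$. The distance to be estimated is at most
$$|p\hat\chi-\alpha|+p|\hat r|+2\delta\mu\le\xi/2+o(1).$$
The bound on $T$ is (4.9). ∎

**Corollary 4.5.** *Fix $0<\vartheta<2$. For given $k$, $\kappa$ and $0<\varepsilon\le1/2$, let $T_*$ be the least $T$ for which some matrix with this $\kappa$ and some $\varepsilon$-sequence give $\|D_TA-B_T\|>\vartheta\sigma_k(A)$. There are positive $c,C,\kappa_0$, depending only on $\vartheta$, such that*
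$$c\,\frac{\kappa^{4/3}}{\varepsilon^2}\le T_*\le C\,\frac{\kappa^{4/3}}{\varepsilon^2}\qquad(\kappa\ge\kappa_0).$$

*Proof.* If $s\le c\kappa^{4/3}$ and $c\le10^{-4}$, Theorem 3.2 bounds the error by
$$\big(\kappa^{-1}+2\sqrt c\,\kappa^{-1/3}+26c^{3/2}\big)\sigma_k(A).$$
This is below $\vartheta\sigma_k(A)$ for small $c$ and large $\kappa$. For the other inequality, use Theorem 4.4 with $\alpha=\pi$ and $\xi<2-\vartheta$, and adjoin $3I_{k-1}$ as before. ∎

**Example 2.** We now take an arbitrary matrix, and repeatedly change and restore the weight of one term. Let $a_i^T\ne0$ be row $i$ of $A$, and let $\alpha_i$ be the angle between $a_i$ and the range of $Q_k$. Thus $\alpha_i<\pi/2$ means that row $i$ of $A_k$ is nonzero.

**Theorem 4.6.** *Let $1\le k<\mathrm{rank}(A)$, $\alpha_i<\pi/2$ and $\gamma\ne0$. Let $D_t=I$ for even $t$ and $D_t=I+\gamma e_ie_i^T$ for odd $t$. Then*
$$\liminf_{t\to\infty}\|B_{2t}-A_k\|_2\ge\sigma_k(A)\sin\alpha_i .$$

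*Proof.* Put $Z=\gamma e_ia_i^T$. Recurrence (2.1) is now the method of alternating projections (see, e.g., [7]) between the matrices of rank at most $k$ and a translate of that set. We use its usual monotonicity. The matrix truncated at step $t+1$ is $B_{t-1}-R_t$, so $\|R_{t+1}\|\le\|R_t\|$. Comparing $B_1$ with $A_k+ZQ_kQ_k^T$ gives $\|R_1\|\le\|Z\|\sin\alpha_i$. Hence $\|R_t\|$ decreases to a limit $r<\|Z\|$.

We may assume that the lower limit in the theorem is finite. Choose a subsequence attaining it along which $B_{2t}\to B$ and $R_{2t+1}\to R$. Then $\|R\|=r$, and both $B$ and $B'=B+Z-R$ have rank at most $k$. By continuity, $B+Z$ and $B'-Z$ are both at distance $r$ from the matrices of rank at most $k$. So $B'$ is a best approximation of $B+Z$ with residual $R$, and $B$ is a best approximation of $B'-Z$ with residual $-R$.

A best approximation is orthogonal to its residual on both sides. Since $Z-R=B'-B$, we obtain
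$$R^T(Z-R)=0,\qquad R(Z-R)^T=0 .$$
Therefore $\mathrm{rank}(R)+\mathrm{rank}(Z-R)=\mathrm{rank}(Z)=1$. As $r<\|Z\|$, this forces $R=0$, and so $\mathrm{rank}(B+Z)\le k$. One of three cases must hold.

1. The rank of $B$ is less than $k$. Then $\|A_k-B\|_2\ge\sigma_k(A)$.

2. The rank is $k$ and $a_i$ lies in the row space of $B$. Let $\Pi$ be the orthogonal projector onto that space. Since $\Pi$ and $Q_kQ_k^T$ have equal rank,
$$\|A_k-B\|_2\ge\|A_k(I-\Pi)\|_2\ge\sigma_k(A)\,\|(I-Q_kQ_k^T)\Pi\|_2\ge\sigma_k(A)\sin\alpha_i .$$

3. The rank is $k$ and $e_i$ lies in the column space of $B$. The same argument gives the bound $\sigma_k(A)\sin\alpha'$, where $\alpha'$ is the angle between $e_i$ and the range of $P_k$. From $a_i=A^Te_i$ we have
$$\|Q_k^Ta_i\|\ge\sigma_k(A)\cos\alpha',\qquad\|(I-Q_kQ_k^T)a_i\|\le\sigma_{k+1}(A)\sin\alpha' .$$
Hence $\alpha'\ge\alpha_i$. ∎

This lower bound does not shrink with $\gamma$, and it can be large for rare terms. If term $i$ occurs only in a set $\mathcal J$ of documents, the Cauchy–Schwarz inequality gives
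$$\cos^2\alpha_i\le\sum_{j\in\mathcal J}\|Q_k^Te_j\|^2,$$
and the average of $\|Q_k^Te_j\|^2$ over all documents is $k/n$.

A long flat tail of singular values is no protection. Take $k=1$ and $A=I+(\sigma-1)\mathbf 1\mathbf 1^T/n$ with $\sigma>1$. Its singular values are $\sigma,1,\dots,1$, and $\tan\alpha_i=\sqrt{n-1}/\sigma$. For $n\gg\sigma^2$, the lower bound is nearly $\|A\|_2$, whichever term is chosen.

## 5. Concluding Remarks

Low-rank-plus-shift structure makes document updating exact, but it does not do so for weight corrections. For $\kappa\ge2$ and in the range of Theorem 3.2, it does not even improve the order of their worst-case error.

Our lower bounds concern recurrence (2.1), and hence every exact implementation of it. They do not apply to all updating methods. In particular, rescaling the rows of the RDR itself gives $D_tA_k$, whose error is at most $(1+\varepsilon)\tau$ for every $t$. When weights only fluctuate, this is the safer update.

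The sharp rates require a Frobenius tail smaller than $\sigma_k(A)$, which text collections with slowly decaying singular values will not have. Theorem 4.6 applies to such collections but gives no rate. The speed of the drift in that setting remains open.

## References

[1] M. W. Berry, S. T. Dumais and G. W. O'Brien, *Using linear algebra for intelligent information retrieval*, SIAM Rev., 37 (1995), pp. 573–595.

[2] R. W. Brockett, *Control theory and singular Riemannian geometry*, in New Directions in Applied Mathematics, Springer, 1982, pp. 11–27.

[3] H. Deng, Y. Yang, J. Li, C. Chen, W. Jiang and S. Pu, *Fast updating truncated SVD for representation learning with sparse matrices*, arXiv:2401.09703, 2024.

[4] E. Kieri, C. Lubich and H. Walach, *Discretized dynamical low-rank approximation in the presence of small singular values*, SIAM J. Numer. Anal., 54 (2016), pp. 1020–1038.

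[5] E. Kieri and B. Vandereycken, *Projection methods for dynamical low-rank approximation of high-dimensional problems*, Comput. Methods Appl. Math., 19 (2019), pp. 73–92.

[6] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 434–454.

[7] A. S. Lewis and J. Malick, *Alternating projections on manifolds*, Math. Oper. Res., 33 (2008), pp. 216–234.

[8] H. D. Simon and H. Zha, *On updating problems in latent semantic indexing*, Report LBNL-41101, 1997. Journal version: H. Zha and H. D. Simon, SIAM J. Sci. Comput., 21 (1999), pp. 782–791.

[9] S. Staykov, *Incremental SVD for large-scale dynamic matrices: accuracy, subspace stability, refresh strategies, and financial factor-based risk models*, arXiv:2605.24514, 2026.

[10] E. Vecharynski and Y. Saad, *Fast updating algorithms for latent semantic indexing*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1105–1131.

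[11] H. Zha and Z. Zhang, *Matrices with low-rank-plus-shift structure: partial SVD and latent semantic indexing*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 522–536.
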